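\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\bt}{\bm\theta}
\newcommand{\bz}{\bm\zeta}
\newcommand{\bx}{\bm\xi}
\newcommand{\bg}{\bm g}
\newcommand{\br}{\bm r}
\newcommand{\by}{\bm y}
\newcommand{\ba}{\bm a}
\newcommand{\bH}{\bm H}
\newcommand{\bP}{\bm P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\bf Statistical ranking with individual dynamic effects:\\
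a sharp worst-case threshold for maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Bradley--Terry model in which each of $n$ objects has its own bounded utility and its own bounded response to dynamic covariates. The comparison graph is Erd\H{o}s--R\'enyi with expected degree $D$, and the covariates are i.i.d., bounded and nondegenerate. We determine when a typical design makes the maximum likelihood estimator (MLE) uniformly consistent for every value of the parameter. Although the likelihood is concave and the Fisher information is well conditioned, the answer is not a power of $\log n$. There is a sharp threshold at $\log D=\sqrt{\log\Lambda\cdot\log n}$, where $\Lambda$ is a constant determined by the covariate law and the parameter bound. This constant exceeds one unless the covariates encode a single categorical variable. Below the threshold, and above a fixed power of $\log n$, there is a design-dependent parameter for which the MLE fails to exist or misestimates polynomially many objects by a constant. The failure is specific to maximum likelihood and to the worst case. When the covariate law is known, an estimator that rounds the covariates is uniformly consistent for every parameter at polylogarithmic degree. When the parameter is fixed before the design is drawn, the MLE itself needs only $D\gg\log n$.
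\end{abstract}

\section{Introduction}

Pairwise comparisons are usually turned into a ranking by fitting a latent utility to each object. In the Bradley--Terry (BT) model \citep{zermelo,bt}, object $i$ beats object $j$ with probability $\sigma(u_i^*-u_j^*)$, where $\sigma(x)=1/(1+e^{-x})$. To let strength change from one comparison to the next, \citet{dong} introduced the PlusDC model. Its pairwise form is
\begin{align}
\PP\{i\succ j\}=\sigma\big(u_i^*+X_{ij}^\top v^*-u_j^*-X_{ji}^\top v^*\big),\label{plusdc}
\end{align}
where $X_{ij}\in\R^d$ describes object $i$ in its comparison with $j$. They showed that the maximum likelihood estimator (MLE) is uniformly consistent, that is, consistent in the $\ell_\infty$ norm, under conditions that homogeneous random designs meet once the degree dominates $(\log n)^5$.

The coefficient $v^*$ in \eqref{plusdc} is shared by all objects. In the tennis study of \citet{dong}, every player therefore peaks at the same age, a simplification that the authors point out. Similarly, teams differ in how much they gain from playing at home, and horses differ in how they respond to added weight. This leads to the model
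\begin{align}
\PP\{i\succ j\}=\sigma\big(u_i^*+X_{ij}^\top v_i^*-u_j^*-X_{ji}^\top v_j^*\big),\label{model}
\end{align}
in which each object has an \emph{individual dynamic effect} $v_i^*\in\R^d$.

One would expect the theory to carry over. The log-likelihood of \eqref{model} is concave and each object has only $d+1$ parameters. On a random design of degree $D\gg\log n$, the Fisher information has bounded condition number, and the linearization of the MLE has $\ell_\infty$ error of order at most $\sqrt{(\log n)/D}$.

We show that this expectation is wrong. Unless the covariates encode a single categorical variable, the degree that a random design needs in order to guarantee uniform consistency for all bounded parameters is
\begin{align}
D=\exp\Big\{(1+o(1))\sqrt{\log\Lambda\cdot\log n}\Big\}\label{threshold}
\end{align}
for a constant $\Lambda>1$. This exceeds every power of $\log n$.

\subsection{Related work}

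Uniform consistency in the BT model goes back to \citet{simons}, and later results are of two kinds. Leave-one-out arguments fix the parameter and then draw the graph \citep{chen19,chen22}. Deterministic-design results give conditions on the graph under which the MLE works for \emph{every} bounded parameter \citep{han23}, as do the connectivity conditions of \citet{dong}. The second kind remains valid when the schedule is related to ability, as it is under seeding. Recently, \citet{han26} showed that a Laplacian spectral gap dominating $(\log n)^2$ is sufficient, and \citet{yang} obtained entrywise rates in terms of the same gap. Our results show that no such spectral criterion holds for \eqref{model}, and that the two kinds of guarantee have different thresholds.

Extensions of \eqref{plusdc} allow a growing number of covariates \citep{yan}, sparse coefficients \citep{liu}, nonparametric effects \citep{luo}, or an unknown link \citep{song}. In these works the covariate effect is common to all objects. Object-specific effects are well established in applications \citep{berry,schauberger}, and \citet{li} develop inference for task-specific scores with low-rank structure, where the context is categorical. We know of no earlier worst-case $\ell_\infty$ theory for \eqref{model} on sparse graphs.

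Several of our tools have precedents. Expanding the likelihood equations around a one-step estimator follows \citet{han26}, who also show that the second-order remainder can dominate on particular graphs. The bias calculation is of the type in \citet{cox}. The norms adapted to $\Lambda$ imitate those used for the joint spectral radius \citep{rota}. The loss of $\ell_\infty$ control in passing from scalar to vector unknowns is reminiscent of the counterexample of \citet{degiorgi} for elliptic systems.

\subsection{Contribution}

We consider pairwise comparisons on an Erd\H{o}s--R\'enyi graph, i.i.d.\ bounded covariates of fixed dimension with nonsingular covariance, and bounded parameters.

\begin{itemize}
\item[(i)] We define an amplification constant $\Lambda$ and show that $\Lambda=1$ exactly when the covariate takes $d+1$ values. For standardized covariates, $\Lambda\ge\E|1+X^\top X'|$, with equality in the limit of a small parameter bound (Proposition~\ref{prop:Lambda}).
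\item[(ii)] For $\Lambda>1$ and degrees above a fixed power of $\log n$, we prove that \eqref{threshold} is the sharp threshold for worst-case uniform consistency of the MLE. We find a second threshold, with $2\log\Lambda$ in place of $\log\Lambda$, above which the usual rate is restored, and we determine the error exponent between the two (Theorem~\ref{thm:main}).
\item[(iii)] We show that a polylogarithmic degree suffices in three situations: for a parameter chosen independently of the design (Theorem~\ref{thm:fixed}), for a categorical covariate, and for a rounding estimator that uses the covariate law (Theorem~\ref{thm:round}). In the worst case, the correctly specified MLE thus needs more data than necessary by a factor exceeding every power of $\log n$.
\end{itemize}

The mechanism is as follows. The likelihood equation of an object expresses its error as a regression of its opponents' errors on its own covariates. Without covariates this regression is an average, which gives the maximum principle behind graph-based chaining. With covariates, a fitted value is a \emph{signed} average whose absolute weights can sum to more than one. The MLE has a second-order bias of size $1/D$, and a suitable parameter aligns this bias with the signs. The bias then grows by a factor $\Lambda$ at each step through the graph, whereas the larger random errors average out. The growth stops after $\log n/\log D$ steps, when neighborhoods exhaust the graph. Equating $\Lambda^{\log n/\log D}$ with $D$ gives \eqref{threshold}.

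\subsection{Organization}

Section~\ref{sec:method} describes the model and the design. Section~\ref{sec:Lambda} introduces $\Lambda$. Section~\ref{sec:mle} contains the results on the MLE, and Section~\ref{sec:round} treats categorical and rounded covariates. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $e_0=(1,0,\dots,0)^\top\in\R^{d+1}$. For $\bt=(\theta_i)_{i\in[n]}$ with $\theta_i\in\R^{d+1}$, $\|\bt\|_r$ is the $\ell_r$ norm of $(|\theta_i|)_{i\in[n]}$. We call $\bt$ \emph{centered} if it is orthogonal to $\bm 1=(e_0,\dots,e_0)$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and ${}^+$ the pseudoinverse. Adjacency is denoted by $i\sim j$, and $\sum_{\{i,j\}}$ runs once over each edge. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, never depend on $n$, $D$ or $\bt^*$. Terms $o(1)$ are uniform over vertices and over $\bt^*$.

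\section{Methodology}\label{sec:method}

\subsection{BT model with individual dynamic effects}

Put $z(x)=(1,x^\top)^\top$, $z_{ij}=z(X_{ij})$, $\theta_i=(u_i,v_i^\top)^\top$, and
\[
\Delta_{ij}(\bt)=z_{ij}^\top\theta_i-z_{ji}^\top\theta_j .
\]
On each edge we observe $Y_{ij}=1-Y_{ji}$, the indicator that $i\succ j$. Given the graph and the covariates, the outcomes are independent with $\PP_{\bt^*}\{Y_{ij}=1\}=\sigma(\Delta_{ij}(\bt^*))$. The symbol $\PP_{\bt^*}$ always refers to this conditional law.

\begin{assumption}[Bounded parameters]\label{ass:bdd}
$\bt^*\in\Theta^n$, where $\Theta=\{\vartheta\in\R^{d+1}:|\vartheta|\le R\}$ and $R>0$ is fixed.
\end{assumption}

By concavity, $\widehat\bt$ is an MLE if and only if
\begin{align}
\sum_{j\sim i}z_{ij}\big\{Y_{ij}-\sigma(\Delta_{ij}(\widehat\bt))\big\}=0,\qquad i\in[n].\label{score}
\end{align}
A common shift of the utilities leaves the model unchanged, so we measure the error by
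\[
\err(\widehat\bt)=\min_{c\in\R}\|\widehat\bt-\bt^*-c\bm 1\|_\infty .
\]
We set $\err(\widehat\bt)=\infty$ if the MLE does not exist or is not unique up to this shift.

\subsection{Comparison graphs and covariates}

The graph and the covariates together form the \emph{design}. We use the pairwise, homogeneous case of the random design in \citet[Theorem 3]{dong}.

\begin{assumption}[Random design]\label{ass:design}
Each pair of objects is compared independently with probability $D/n$, where $D=D_n$. The covariates $X_{ij}$, indexed by ordered pairs, are i.i.d.\ and independent of the graph. Their law $\mu$ is fixed and has compact support $\X\subset\R^d$ and a nonsingular covariance matrix.
\end{assumption}

Throughout, $X$ and $X'$ are independent with law $\mu$.

\begin{proposition}[Regularity of the design]\label{prop:design}
Under Assumption~\ref{ass:design}, there is $C_0$ such that if $D\ge C_0\log n$, the following hold with probability $1-O(n^{-3})$.
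\begin{itemize}
\item[\rm(D1)] Every degree lies in $[D/2,2D]$ and equals $D+O(\sqrt{D\log n})$.
\item[\rm(D2)] $\sum_{\{i,j\}}\Delta_{ij}(\bt)^2\gtrsim D\|\bt\|_2^2$ for centered $\bt$, and $\sum_{j\sim i}z_{ij}z_{ij}^\top\succeq cD\bm I$ for all $i$.
\item[\rm(D3)] The adjacency matrix satisfies $\|\bm Ay\|_2\lesssim\sqrt D\|y\|_2+Dn^{-1/2}\|y\|_1$ for all $y\in\R^n$.
\item[\rm(D4)] If $D/\log n\to\infty$, then $D^{-1}\sum_{j\sim i}f(X_{ij},X_{ji})=\E f(X,X')+o(1)$, uniformly over $i$ and over $1$-Lipschitz $f:\X^2\to[-1,1]$.
\end{itemize}
\end{proposition}

We call a design with these properties \emph{regular}. By (D1) and (D2), the model is then identifiable up to the shift, and all nonzero eigenvalues of the Fisher information are of order $D$.

\section{The amplification constant}\label{sec:Lambda}

Let $\Sigma=\E[z(X)z(X)^\top]$ and
\begin{align}
k(x,y)=z(x)^\top\Sigma^{-1}z(y),\qquad V_0(x)=\E|k(x,X)|,\qquad\Lambda_0=\E|k(X,X')|.\label{kernel}
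\end{align}
The least-squares affine fit to a function $f$, evaluated at $x$, is $\E[k(x,X)f(X)]$. In particular $\E k(x,X)=1$, so $V_0\ge1$. If $X$ has mean zero and identity covariance, then $k(x,y)=1+x^\top y$.

The number $\Lambda_0$ is the growth of errors per step when all comparisons carry equal information. In general the information depends on the parameters of the opponents, and we must take the least favorable arrangement. A \emph{profile} is a law $\nu$ of a triple $(X,X',\vartheta')\in\X^2\times\Theta$ under which $(X,X')\sim\mu\otimes\mu$. The three entries stand for an object's covariate, its opponent's covariate, and its opponent's parameter. For $x\in\X$ and $\vartheta\in\Theta$, define
\begin{gather*}
W(\vartheta)=\sigma'\big(z(X)^\top\vartheta-z(X')^\top\vartheta'\big),\qquad
H_\nu(\vartheta)=\E_\nu\big[W(\vartheta)z(X)z(X)^\top\big],\\
K_\nu(x,\vartheta)=W(\vartheta)\,z(x)^\top H_\nu(\vartheta)^{-1}z(X).
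\end{gather*}
Thus $K_\nu(x,\vartheta)$ is a function of the triple. Since $\E_\nu[W(\vartheta)z(X)]=H_\nu(\vartheta)e_0$, it satisfies
\begin{align}
\E_\nu K_\nu(x,\vartheta)=1.\label{mean1}
\end{align}

\begin{definition}[Amplification constant]
For continuous $V:\X\times\Theta\to[0,\infty)$, let
\[
(\T V)(x,\vartheta)=\sup_\nu\E_\nu\big[\,|K_\nu(x,\vartheta)|\,V(X',\vartheta')\big],
\]
where the supremum is over profiles. The amplification constant is $\Lambda=\Lambda(\mu,R)=\lim_{t\to\infty}(\max\T^t1)^{1/t}$.
\end{definition}

The support $\X$ has at least $d+1$ points. We call $\mu$ \emph{saturated} if it has exactly $d+1$, as with the dummy coding of one categorical variable.

\begin{proposition}\label{prop:Lambda}
The limit defining $\Lambda$ exists, and $1\le\Lambda_0\le\Lambda<\infty$. For $R\le1$, $\Lambda\le\Lambda_0+C_\mu R^2$, where $C_\mu$ depends only on $\mu$. If $\mu$ is saturated, then $\Lambda=1$. Otherwise $\Lambda_0>1$.
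\end{proposition}

\begin{example}\label{ex}
A single binary covariate is saturated. A covariate uniform on $\{-1,0,1\}$ has $\Lambda_0=11/9$. Two independent fair binary covariates, entered without interaction, have $\Lambda_0=3/2$. A covariate uniform on an interval has $\Lambda_0=1+(\log3)/6$.
\end{example}

\section{Uniform consistency of the MLE}\label{sec:mle}

If the parameter is unrelated to the design, the MLE behaves as it does in the BT model.

\begin{theorem}[Parameter independent of the design]\label{thm:fixed}
Under Assumptions~\ref{ass:bdd}--\ref{ass:design}, let $\bt^*$ be nonrandom and $D\ge C_0\log n$, with $C_0=C_0(\mu,R)$ sufficiently large. With probability $1-O(n^{-2})$ over the design and the outcomes, $\err(\widehat\bt)\lesssim\sqrt{(\log n)/D}$.
\end{theorem}

Our main result reverses the order of the quantifiers. The design is drawn first, and we ask what it guarantees for all parameters.

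\begin{theorem}[Sharp threshold]\label{thm:main}
Under Assumptions~\ref{ass:bdd}--\ref{ass:design}, suppose that $\mu$ is not saturated and that
\[
\frac{(\log D)^2}{\log n}\to\alpha\in[0,\infty].
\]
Fix $\varepsilon>0$. There are constants $C,C_0,\eta>0$, depending only on $\mu,R,\alpha,\varepsilon$, such that the design has the following properties with probability tending to one.
\begin{itemize}
\item[\rm(i)] If $\alpha>\log\Lambda$, then for every $\bt^*\in\Theta^n$,
\[
\PP_{\bt^*}\Big\{\err(\widehat\bt)\le C\sqrt{(\log n)/D}+D^{-1+(\log\Lambda)/\alpha+\varepsilon}\Big\}\ge1-n^{-2}.
\]
\item[\rm(ii)] If $\log\Lambda\le\alpha<2\log\Lambda$, then for some $\bt^*\in\Theta^n$,
\[
\PP_{\bt^*}\Big\{\err(\widehat\bt)\ge D^{-1+(\log\Lambda)/\alpha-\varepsilon}\Big\}\ge1-n^{-2}.
\]
\item[\rm(iii)] If $\alpha<\log\Lambda$ and $D\ge(\log n)^{C_0}$, then for some $\bt^*\in\Theta^n$, with $\PP_{\bt^*}$-probability at least $1-n^{-2}$, every solution $\widehat\bt$ of \eqref{score} satisfies
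\[
\#\big\{i:|\widehat\theta_i-\theta_i^*|>\eta\big\}\ge n\exp\Big\{-(1+\varepsilon)\frac{(\log D)^2}{\log\Lambda}\Big\}.
\]
On this event, $\err(\widehat\bt)\ge\eta$.
\end{itemize}
\end{theorem}

There are thus three regimes. For $\alpha>2\log\Lambda$, the rate $\sqrt{(\log n)/D}$ holds for every parameter. For $\log\Lambda<\alpha<2\log\Lambda$, the MLE is uniformly consistent but its worst-case error is $D^{-1+(\log\Lambda)/\alpha+o(1)}$. For $\alpha<\log\Lambda$, it is inconsistent in the worst case. When $D=(\log n)^{L}$ with $L$ large and fixed, part (iii) gives $n^{1-o(1)}$ misestimated objects.

\begin{remark}[Conditions on the design]
Any condition on the design that implies uniform consistency of the MLE for all $\bt^*\in\Theta^n$ must fail for typical designs of degree $(\log n)^L$, for every large $L$. These designs are nearly regular expanders with well-conditioned information. Hence expansion and nondegeneracy at polylogarithmic degree, which suffice for the BT model and for \eqref{plusdc}, do not suffice for \eqref{model}.
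\end{remark}

\begin{remark}[Constraints do not help]
Suppose the likelihood is maximized over $\|\bt\|_\infty\le R'$, where $R'>R$. A maximizer with error less than $R'-R$ can be shifted into the interior of this set, so it solves \eqref{score}. In the setting of part (iii), the constrained MLE therefore has error at least $\min\{\eta,R'-R\}$.
\end{remark}

\section{Uniform consistency at polylogarithmic degree}\label{sec:round}

Saturated covariates obey a maximum principle. Any covariate can be made saturated at the price of a small misspecification, which suggests the following estimator.

For $\mu$-almost every $x$, the ball $B(x,\rho)$ satisfies $\liminf_{\rho\to0}\rho^{-d}\mu(B(x,\rho))>0$ \citep[Theorem 2.12]{mattila}. Since $\mu$ is not carried by a hyperplane, there are affinely independent $x^{(0)},\dots,x^{(d)}\in\X$ and $c_\mu>0$ with $\mu(B(x^{(l)},\rho))\ge c_\mu\rho^d$ for all small $\rho$. Set $\rho=D^{-1/(2d+2)}$, so that these balls are disjoint for large $D$.

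The \emph{rounded estimator} $\widehat\bt^{\rm rd}$ is computed in three steps.
\begin{enumerate}
\item Independently accept each covariate lying in $B(x^{(l)},\rho)$ with probability $c_\mu\rho^d/\mu(B(x^{(l)},\rho))$, and replace it by $x^{(l)}$.
\item Keep the comparisons in which both covariates were accepted.
\item Compute the MLE from these comparisons and the rounded covariates.
\end{enumerate}
We regard the randomization in the first step as part of the design.

\begin{theorem}\label{thm:round}
Under Assumptions~\ref{ass:bdd}--\ref{ass:design}, with probability tending to one, the design is such that the following hold for every $\bt^*\in\Theta^n$ with $\PP_{\bt^*}$-probability at least $1-n^{-2}$.
\begin{itemize}
\item[\rm(i)] If $\mu$ is saturated and $D\ge(\log n)^2$, then
\[
\err(\widehat\bt)\lesssim\sqrt{\frac{\log n}{D}}+\frac{(\log n)^2}{D\log D}=o(1).
\]
\item[\rm(ii)] For any $\mu$, if $D/(\log n)^{2d+2}\to\infty$, then $\err(\widehat\bt^{\rm rd})\lesssim D^{-1/(2d+2)}\log n=o(1)$.
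\end{itemize}
\end{theorem}

The rounded estimator discards almost all comparisons and fits a model that is in general misspecified, yet it succeeds where the MLE fails. Part (i) has a similar consequence for the two binary covariates of Example~\ref{ex}. Adding their product as a third covariate makes the law saturated. Fitting an interaction whose true coefficient is zero therefore lowers the sufficient degree from \eqref{threshold} to $(\log n)^2$.

\section{Discussion}\label{sec:disc}

Giving each object its own response to dynamic covariates changes the worst-case theory of maximum likelihood. The required degree is governed by the absolute weights of a regression, which the spectrum of the Fisher information does not reveal.

The results have several limitations. They concern pairwise comparisons with i.i.d.\ covariates. The unfavorable parameter depends on the design, as it must by Theorem~\ref{thm:fixed}. We do not settle consistency at $\alpha=\log\Lambda$, and we do not prove inconsistency for degrees below $(\log n)^{C_0}$. The statements are asymptotic, and when $\Lambda$ is close to one, \eqref{threshold} overtakes $\log n$ only for extremely large $n$. We also do not claim that the rate of the rounded estimator is optimal. Natural next questions are the threshold for multiple comparisons, its dependence on a growing $d$, and whether realistic matchmaking rules produce the alignment used in the lower bound.

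\appendix

\section{Preliminaries}

Besides the inequalities of Hoeffding and Bernstein, we use three published results.
\begin{itemize}
\item \emph{Matrix Chernoff} \citep[Theorem 1.1]{tropp}. If $\bm S$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, and $\lambda=\lambda_{\min}(\E\bm S)$, then $\PP\{\lambda_{\min}(\bm S)\le\lambda/2\}\le Ne^{-\lambda/(8L)}$.
\item \emph{Adjacency matrices} \citep[Theorem 5.2]{lei}. If edges occur independently with probabilities at most $D/n$ and $D\ge\log n$, then $\|\bm A-\E\bm A\|\lesssim\sqrt D$ with probability at least $1-n^{-3}$.
\item \emph{Hanson--Wright} \citep[Theorem 1.1]{rudelson}. If $\bm\epsilon$ has independent mean-zero entries bounded by one, then for any fixed $\bm M$, $|\bm\epsilon^\top\bm M\bm\epsilon-\E\bm\epsilon^\top\bm M\bm\epsilon|\lesssim\|\bm M\|_F\log n$ with probability at least $1-n^{-5}$.
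\end{itemize}

\subsection{Proof of Proposition~\ref{prop:design}}

Bernstein's inequality gives (D1). The bound on $\|\bm A-\E\bm A\|$ gives (D3), since $\|(\E\bm A)y\|_2\le Dn^{-1/2}\|y\|_1$.

For (D2), let $S$ be the covariance of $X$, let $y_i=u_i+v_i^\top\E X$, and let $\bar y$ be the average of the $y_i$. Then
\[
\E\sum_{\{i,j\}}\Delta_{ij}(\bt)^2=D\sum_i(y_i-\bar y)^2+\frac{D(n-1)}{n}\sum_iv_i^\top Sv_i .
\]
If $\sum_iu_i=0$, then $\sum_iu_i^2\le2\sum_i(y_i-\bar y)^2+2|\E X|^2\sum_i|v_i|^2$, so the expectation is $\gtrsim D\|\bt\|_2^2$. Matrix Chernoff on the centered subspace gives the first claim. The second follows by centering a vector supported on the single object $i$.

For (D4), the class of functions is totally bounded in the supremum norm. It therefore has a net of at most $n$ elements whose mesh tends to zero. Apply Bernstein's inequality to each vertex and each element of the net, and use (D1) to pass to the whole class. \qed

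\subsection{Proof of Proposition~\ref{prop:Lambda}}

We have $c\le W(\vartheta)\le1/4$, so $H_\nu(\vartheta)\succeq c\Sigma$. Consequently $K_\nu(x,\vartheta)$ is bounded and Lipschitz in $(x,\vartheta,X,X',\vartheta')$, uniformly in $\nu$, and $\T V$ is Lipschitz. The operator $\T$ is monotone, positively homogeneous and subadditive. Hence $M_t=\max\T^t1$ is submultiplicative, and $\Lambda=\inf_tM_t^{1/t}$ exists and is finite.

Let $\nu_0$ be the profile with $\vartheta'=0$. Then $K_{\nu_0}(x,0)=k(x,X)$, so $(\T V)(x,0)\ge V_0(x)\E V(X',0)$. Iterating gives $M_t\ge\Lambda_0^{t-1}$, whence $\Lambda\ge\Lambda_0\ge1$. For $R\le1$ we have $W=1/4+O(R^2)$ and $K_\nu(x,\vartheta)=k(x,X)+O(R^2)$, with constants depending only on $\mu$. Thus $\T V_0\le(\Lambda_0+C_\mu R^2)V_0$, and the upper bound follows from $1\le V_0\le C$.

Suppose $\mu$ is saturated. The vectors $z(x)$, $x\in\X$, form a basis. Any matrix $H=\sum_{x\in\X}c_xz(x)z(x)^\top$ with $c_x>0$ therefore satisfies
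\begin{align}
z(x)^\top H^{-1}z(y)=c_x^{-1}\mathbb I_{\{x=y\}},\qquad x,y\in\X.\label{sat}
\end{align}
So $K_\nu\ge0$, and \eqref{mean1} gives $\T1=1$.

Conversely, suppose $\Lambda_0=1$. Since $\E k(X,X')=1$, we have $k\ge0$ almost everywhere. The projection $(\Pi f)(x)=\E[k(x,X)f(X)]$ onto affine functions is then an averaging operator. For affine $f$, Jensen's inequality gives $\Pi(f^2)\ge f^2$. Both sides have the same mean, so $f^2$ is affine $\mu$-almost everywhere. The affine functions thus form an algebra in $L^2(\mu)$. This algebra contains the polynomials, which are dense. Hence $L^2(\mu)$ has dimension $d+1$ and $\mu$ is saturated. \qed

\begin{lemma}\label{lem:V}
For every $\Lambda'>\Lambda$ there is a Lipschitz $V\ge1$ with $\T V\le\Lambda'V$. For every $0<\Lambda'<\Lambda$ there is a Lipschitz $V\ge1$ with $\T V\ge\Lambda'V$.
\end{lemma}

\begin{proof}
If $\Lambda'>\Lambda$, choose $t_0$ with $\T^{t_0}1\le(\Lambda')^{t_0}$. By subadditivity, $V=\sum_{0\le t<t_0}(\Lambda')^{-t}\T^t1$ has the required property.

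For the second claim, let $t\ge1$ and let $U=\T^t1$ attain its maximum at $(x_0,\vartheta_0)$. By the definition of $\T$, $U(x,\vartheta_0)$ is a seminorm evaluated at $z(x)$. So there is a vector $y$ with $|y^\top z(x)|\le U(x,\vartheta_0)$ on $\X$ and equality at $x_0$. Since $\Sigma$ is nonsingular,
\[
\E U(X',\vartheta_0)\ge\E|y^\top z(X')|\gtrsim|y|\gtrsim M_t\ge\Lambda^t .
\]
Use the profile $\nu$ with $\vartheta'=\vartheta_0$. The bound $W\ge c$, the independence of $X$ and $X'$, and \eqref{mean1} give
\[
(\T U)(x,\vartheta)\gtrsim\E|z(x)^\top H_\nu(\vartheta)^{-1}z(X)|\cdot\E U(X',\vartheta_0)\gtrsim\Lambda^t
\]
for all $(x,\vartheta)$, with constants independent of $t$. If $\Lambda'<\Lambda$, some $t_0$ therefore satisfies $\T^{t_0}1\ge(\Lambda')^{t_0}$ everywhere. By monotonicity, $V=\max_{0\le t<t_0}(\Lambda')^{-t}\T^t1$ has the required property.
\end{proof}

\section{Upper bounds}

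Write $\delta_n=\sqrt{(\log n)/D}$. In Sections~\ref{sec:lin}--\ref{sec:up}, the design is regular, $\delta_n\to0$, $n$ is large, and $\bt^*\in\Theta^n$ is arbitrary.

\subsection{Linearization}\label{sec:lin}

Put $\Delta_{ij}^*=\Delta_{ij}(\bt^*)$ and $w_{ij}=\sigma'(\Delta^*_{ij})\in[c,1/4]$. To cover rounding, we allow independent outcomes with means $p_{ij}=1-p_{ji}$ such that $|p_{ij}-\sigma(\Delta_{ij}^*)|\le\rho_n$. The correctly specified model has $\rho_n=0$.

Define $\ba_{ij}$ by $\ba_{ij}^\top\bt=\Delta_{ij}(\bt)$, and let
\[
\bH=\sum_{\{i,j\}}w_{ij}\ba_{ij}\ba_{ij}^\top,\qquad\bx=\bH^+\sum_{\{i,j\}}\ba_{ij}(Y_{ij}-p_{ij}).
\]
By (D2), the kernel of $\bH$ is spanned by $\bm1$ and $\|\bH^+\|\lesssim1/D$. For any $\bg$,
\begin{align}
\sum_{\{i,j\}}(\bg^\top\bH^+\ba_{ij})^2\lesssim\bg^\top\bH^+\bg\lesssim\|\bg\|_2^2/D.\label{rows}
\end{align}
Hoeffding's inequality now shows that, with probability at least $1-n^{-3}$,
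\begin{align}
\|\bx\|_\infty\lesssim\delta_n.\label{xi}
\end{align}
On this event the antisymmetric array $q_{ij}=\sigma(\Delta_{ij}(\bt^*+\bx))-p_{ij}-w_{ij}\Delta_{ij}(\bx)$ satisfies
\begin{align}
q_{ij}=\tfrac12\sigma''(\Delta_{ij}^*)\Delta_{ij}(\bx)^2+O(\delta_n^3+\rho_n).\label{q}
\end{align}
The definition of $\bx$ gives $\sum_{j\sim i}z_{ij}(Y_{ij}-p_{ij})=\sum_{j\sim i}z_{ij}w_{ij}\Delta_{ij}(\bx)$. Hence $\bt^*+\bx+\bz$ solves \eqref{score} if and only if
\begin{align}
\sum_{j\sim i}z_{ij}\big\{\omega_{ij}\Delta_{ij}(\bz)+q_{ij}\big\}=0,\qquad i\in[n],\label{system}
\end{align}
where $\omega_{ij}=\omega_{ij}(\bz)=\int_0^1\sigma'(\Delta_{ij}(\bt^*+\bx+t\bz))\,dt$.

Call a symmetric array $\omega$ \emph{$\eta$-admissible} if $|\log(\omega_{ij}/w_{ij})|\le\eta$ on every edge. We always take $\eta\le1$, and constants in $O(\eta)$ do not depend on $\eta$. Since $|\sigma''|\le\sigma'$,
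\begin{align}
|\log(\omega_{ij}(\bz)/w_{ij})|\lesssim\delta_n+|\zeta_i|+|\zeta_j|.\label{adm}
\end{align}

From now on we treat \eqref{system} as a linear system, with arbitrary admissible $\omega$ and antisymmetric $q$. By (D2) it has a unique centered solution. Multiplying by $\zeta_i^\top$ and summing gives $\sum_{\{i,j\}}\omega_{ij}\Delta_{ij}(\bz)^2=-\sum_{\{i,j\}}q_{ij}\Delta_{ij}(\bz)$. The centered solution therefore obeys
\begin{align}
\|\bz\|_2\lesssim D^{-1/2}\|q\|_2,\qquad\text{where }\|q\|_2^2=\sum_{\{i,j\}}q_{ij}^2.\label{l2}
\end{align}
Let $H_i^\omega=\sum_{j\sim i}\omega_{ij}z_{ij}z_{ij}^\top$. Then \eqref{system} reads $\bz=\bP\bz+\br$, where
\[
P_{ij}=\mathbb I_{\{i\sim j\}}\,\omega_{ij}(H_i^\omega)^{-1}z_{ij}z_{ji}^\top,\qquad r_i=-(H_i^\omega)^{-1}\sum_{j\sim i}z_{ij}q_{ij}.
\]
By (D2), $\|P_{ij}\|\lesssim1/D$ and $|r_i|\lesssim D^{-1}\sum_{j\sim i}|q_{ij}|$.

\subsection{Propagation of errors}

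\begin{lemma}[Growth per step]\label{lem:growth}
Let $\Lambda_+>\Lambda$, or let $\Lambda_+=1$ if $\mu$ is saturated. There are $\eta_0>0$ and a norm $\|\cdot\|_V$ with $\|\cdot\|_\infty\lesssim\|\cdot\|_V\lesssim\|\cdot\|_\infty$ such that $\|\bP\by\|_V\le\Lambda_+\|\by\|_V$ for all $\by$ and all $\eta_0$-admissible $\omega$. The same holds if any blocks of $\bP$ are replaced by zero.
\end{lemma}

\begin{proof}
For $\Lambda_+>\Lambda$, take $\Lambda'\in(\Lambda,\Lambda_+)$ and $V$ with $\T V\le\Lambda'V$ from Lemma~\ref{lem:V}. In the saturated case take $V=1$. Define
\[
\|\by\|_V=\max_{i\in[n]}\max_{x\in\X}\frac{|z(x)^\top y_i|}{V(x,\theta_i^*)}.
\]
This is equivalent to $\|\cdot\|_\infty$ because $z(\X)$ spans $\R^{d+1}$. Both claims follow once we show that
\begin{align}
\sum_{j\sim i}\omega_{ij}|z(x)^\top(H_i^\omega)^{-1}z_{ij}|\,V(X_{ji},\theta_j^*)\le\Lambda_+V(x,\theta_i^*),\qquad i\in[n],\ x\in\X.\label{lyap}
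\end{align}
In the saturated case the left-hand side equals one by \eqref{sat}.

In general, let $\widehat\nu$ be the empirical law of $(X_{ij},X_{ji},\theta_j^*)$ over $j\sim i$. By (D1), (D4) and Kantorovich duality, its first two coordinates can be coupled with $\mu\otimes\mu$ at expected distance $o(1)$. Keeping the third coordinate unchanged in this coupling produces a profile $\nu$. Expectations of Lipschitz functions under $\widehat\nu$ and $\nu$ differ by $o(1)$. It follows that $H_i^\omega/D=H_\nu(\theta_i^*)+O(\eta_0)+o(1)$. The left-hand side of \eqref{lyap} is therefore
\[
\E_\nu\big[|K_\nu(x,\theta_i^*)|V(X',\vartheta')\big]+O(\eta_0)+o(1)\le\Lambda'V(x,\theta_i^*)+O(\eta_0)+o(1).
\]
Since $V\ge1$, \eqref{lyap} holds for small $\eta_0$ and large $n$.
\end{proof}

\begin{lemma}[Number of steps]\label{lem:steps}
In the setting of Lemma~\ref{lem:growth}, let $1\le n_0<n$, $\|\bg\|_1\lesssim1$ and $\|\bg\|_2^2\lesssim1/n_0$. For a constant $C_1\ge1$, put
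\[
t_*=\Big\lceil\frac{\log(n/n_0)}{\log(D/C_1^2)}\Big\rceil .
\]
The centered solution of \eqref{system} satisfies
\[
\Big|\bg^\top\bz-\sum_{0\le t<t_*}\bg^\top\bP^t\br\Big|\lesssim\Lambda_+^{t_*}\frac{\|q\|_2}{\sqrt{nD}} .
\]
\end{lemma}

\begin{proof}
Let $\bg_t=(\bP^\top)^t\bg$. Iterating $\bz=\bP\bz+\br$ shows that the difference equals $\bg_{t_*}^\top\bz$. By Lemma~\ref{lem:growth} and duality, $\|\bg_t\|_1\lesssim\Lambda_+^t$. By (D3) and $\|P_{ij}\|\lesssim1/D$, there is $C_1\ge1$ with
\[
\|\bg_{t+1}\|_2\le C_1D^{-1/2}\|\bg_t\|_2+C_1n^{-1/2}\|\bg_t\|_1 .
\]
As $C_1D^{-1/2}\le1/2$ for large $n$, we obtain $\|\bg_t\|_2\lesssim(C_1^2/D)^{t/2}n_0^{-1/2}+\Lambda_+^tn^{-1/2}$. At $t=t_*$ this is $\lesssim\Lambda_+^{t_*}n^{-1/2}$. Now apply Cauchy--Schwarz and \eqref{l2}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:round}}\label{sec:up}

Take $n_0=1$ in Lemma~\ref{lem:steps}, let $\bg$ range over unit vectors supported on one object, and put $\Gamma=t_*\Lambda_+^{t_*}$. We have $\|\br\|_\infty\lesssim\max|q_{ij}|$ and $\|q\|_2\le\sqrt{nD}\max|q_{ij}|$. On the event \eqref{xi}, for every $\eta_0$-admissible $\omega$, the centered solution of \eqref{system} therefore satisfies $\|\bz\|_\infty\lesssim\Gamma(\delta_n^2+\rho_n)$.

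Suppose this bound tends to zero. By \eqref{adm}, there is a constant $\eta_1>0$ such that $\omega(\bz)$ is $\eta_0$-admissible whenever $\|\bz\|_\infty\le\eta_1$. Send each centered $\bz$ in this ball to the centered solution of \eqref{system} with weights $\omega(\bz)$. This is a continuous map of a compact convex set into itself, so it has a fixed point by Brouwer's theorem. The fixed point gives a solution of \eqref{score}, which is unique up to the shift by (D2). Hence, with probability at least $1-n^{-3}$,
\begin{align}
\err(\widehat\bt)\lesssim\delta_n+\Gamma(\delta_n^2+\rho_n).\label{master}
\end{align}

For Theorem~\ref{thm:main}(i), we have $\rho_n=0$, $\log n=D^{o(1)}$ and $\Gamma=D^{(\log\Lambda_+)/\alpha+o(1)}$. Choose $\Lambda_+$ so close to $\Lambda$ that $(\log\Lambda_+)/\alpha<\min\{1,(\log\Lambda)/\alpha+\varepsilon\}$, and apply \eqref{master}.

For Theorem~\ref{thm:round}(i), take $\Lambda_+=1$. Then $\Gamma\lesssim\log n/\log D$, and \eqref{master} is the claimed bound.

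For Theorem~\ref{thm:round}(ii), each covariate is accepted and rounded to $x^{(l)}$ with probability $c_\mu\rho^d$, independently of the others. The retained data thus have a design satisfying Assumption~\ref{ass:design}, with the uniform law on $\{x^{(0)},\dots,x^{(d)}\}$ and degree $D'=(d+1)^2c_\mu^2\rho^{2d}D$. This law is saturated, and $D'$ is of order $\rho^{-2}$. Rounding changes each log-odds by at most $2R\rho$, so $\rho_n\lesssim\rho$. Applying \eqref{master} to the retained design gives
\[
\err(\widehat\bt^{\rm rd})\lesssim\rho\sqrt{\log n}+(\rho^2\log n+\rho)\log n\lesssim\rho\log n,
\]
because $\rho\log n\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We adapt the leave-one-out method of \citet{chen19}. Let $\widetilde\sigma$ equal $\sigma$ on $[-L,L]$, where $L=2(R+1)\max_{\X}|z|$, and extend it affinely with matching slopes. Then $c\le\widetilde\sigma'\le1/4$. The field
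\[
\bm F(\bt)=\sum_{\{i,j\}}\ba_{ij}\{Y_{ij}-\widetilde\sigma(\Delta_{ij}(\bt))\}
\]
is the gradient of a function that, by (D2), is $cD$-strongly concave on the centered subspace. So $\bm F(\bt^*+\by)=0$ for a unique centered $\by$, and
\begin{align}
\|\by-\by'\|_2\lesssim D^{-1}\|\bm F(\bt^*+\by')\|_2\qquad\text{for all centered }\by'.\label{sc}
\end{align}
By Hoeffding's inequality, $\|\bm F(\bt^*)\|_\infty\lesssim D\delta_n$ with probability $1-O(n^{-3})$. Taking $\by'=0$ gives $\|\by\|_2\lesssim\sqrt n\,\delta_n$.

Define $\by^{(i)}$ in the same way after deleting object $i$, and set $y^{(i)}_i=0$. Put $\by^{(i)}=0$ if (D2) fails for the reduced design. With probability $1-O(n^{-2})$, $\|\by^{(i)}\|_2\lesssim\sqrt n\,\delta_n$ for all $i$. Because $\bt^*$ is nonrandom, $\by^{(i)}$ is independent of the edges at $i$. Bernstein's inequality gives, for all $i$ with probability $1-O(n^{-2})$,
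\[
\sum_{j\sim i}|y_j^{(i)}|\lesssim\frac Dn\|\by^{(i)}\|_1+\|\by^{(i)}\|_\infty\log n\lesssim D\delta_n+\|\by^{(i)}\|_\infty\log n .
\]
The edges not containing $i$ contribute zero in total to $\bm F(\bt^*+\by^{(i)})$. Hence
\[
\|\bm F(\bt^*+\by^{(i)})\|_2\lesssim|F_i(\bt^*)|+\sqrt D+\sum_{j\sim i}|y_j^{(i)}| .
\]
By \eqref{sc}, $\|\by-\by^{(i)}\|_2\le C\delta_n+C\delta_n^2(\|\by\|_\infty+\|\by-\by^{(i)}\|_2)$. If $C_0$ is large, then $C\delta_n^2\le1/4$, and
\[
|y_i|\le\|\by-\by^{(i)}\|_2\le\tfrac43C\delta_n+\tfrac13\|\by\|_\infty .
\]
Maximizing over $i$ gives $\|\by\|_\infty\le2C\delta_n$, which is at most one for large $C_0$. All log-odds at $\bt^*+\by$ then lie in $[-L,L]$, so $\bt^*+\by$ is the MLE. \qed

\section{Lower bounds}

In this section $\rho_n=0$, $\mu$ is not saturated, and $(\log D)^2/\log n\to\alpha<\infty$. The weights in \eqref{system} depend on the MLE itself, so we need a statement that holds for all admissible weights at once.

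\begin{proposition}[Amplification of the bias]\label{prop:amp}
Let $1/2<b<b_1$ and $b_1\alpha<\log\Lambda$. There are $b'>b$ and $C_0,\eta_2>0$ such that the following holds if $D\ge(\log n)^{C_0}$. Put
\[
\ell=\Big\lfloor\frac{b_1\log D}{\log\Lambda}\Big\rfloor,\qquad n_0=\Big\lfloor\frac{n}{(2D)^{\ell+3}}\Big\rfloor .
\]
Fix $x_\circ\in\X$, and let $g_i=z(x_\circ)/n_0$ for $i\le n_0$ and $g_i=0$ otherwise. With probability tending to one, the design is regular and admits $\bt^*\in\Theta^n$ with this property: with $\PP_{\bt^*}$-probability at least $1-n^{-2}$, \eqref{xi} holds and, for every $\eta_2$-admissible $\omega$, the centered solution of \eqref{system} satisfies $\bg^\top\bz\ge D^{b'-1}$.
\end{proposition}

Note that
\begin{align}
n_0=n\exp\Big\{-(b_1+o(1))\frac{(\log D)^2}{\log\Lambda}\Big\}\ge n^c,\label{n0}
\end{align}
and that the number of steps in Lemma~\ref{lem:steps} satisfies $\ell<t_*=(1+o(1))\ell$.

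\subsection{Proof of Proposition~\ref{prop:amp}}

We first fix the constants. Put $\Lambda_1=\sqrt{\Lambda_0}>1$ and $\chi=\log\Lambda_1/\log\Lambda>0$. Choose $\gamma\in(0,1)$ with $b_1(1-\gamma)>b$ and $b_1\gamma<1/2$. Then choose $\kappa\in(0,1/4)$ so small that
\begin{align}
b_2:=b_1\{(1-\kappa)(1-\gamma)+\chi\gamma\}>\max\Big\{b,\ \kappa+b_1(1+\kappa)(1-\gamma),\ \tfrac{3\kappa-1}{2}+b_1(1+\kappa)\Big\}.\label{exps}
\end{align}
This is possible because the inequality holds at $\kappa=0$. Set
\[
\Lambda_\pm=\Lambda^{1\pm\kappa},\qquad\ell_1=\lfloor(1-\gamma)\ell\rfloor,\qquad C_0=1/\kappa,\qquad b'=(b+b_2)/2 .
\]
Then $\log n\le D^\kappa$ and $\delta_n^3=o(1/D)$.

Take $\eta_0$ from Lemma~\ref{lem:growth}. Take $\Lambda'\in(\Lambda_-,\Lambda)$ and a Lipschitz $V_-\ge1$ with $\T V_-\ge\Lambda'V_-$ from Lemma~\ref{lem:V}. Two further small constants are chosen last: first $\tau$, and then $\eta_2\le\eta_0$. We abbreviate $O(\eta_2)+o(1)$ to $O(\eta')$.

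\subsubsection*{\underline{Step I}: A forest in the comparison graph}

Run a breadth-first search to depth $\ell$ from the roots $S_0=[n_0]$. When a vertex is processed, examine its pairs with the undiscovered vertices, and call the neighbors found its \emph{children}. Let $S_t$ be the vertices at distance $t$ from $S_0$, and let $B=S_0\cup\dots\cup S_\ell$. By (D1), $|B|\le2n_0(2D)^\ell\le n/D^3$.

Call a neighbor $j$ of $i$ \emph{forward} if either $j$ is a child of $i$, or $i\in S_\ell\cup B^c$ and $j\notin B$. Any other neighbor of $i$ is its parent, or is a vertex of $B$ whose pair with $i$ was never examined. Given the search, the unexamined pairs are independent edges of probability $D/n$, and $|B|D/n\le1$. So with probability tending to one,
\begin{align}
\text{every vertex has }O(\log n)\text{ neighbors that are not forward.}\label{forward}
\end{align}
In particular, each vertex of $B\setminus S_\ell$ has $(1+o(1))D$ children. For a root put $x_i=x_\circ$. For any other $i\in B$, let $x_i$ be the covariate of $i$ in its comparison with its parent.

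\subsubsection*{\underline{Step II}: Construction of $\bt^*$}

We assign parameters and signs $s_i\in\{-1,0,1\}$ layer by layer. A vertex is \emph{active} if $s_i\ne0$. The roots receive $\theta_i^*=0$ and $s_i=1$. All descendants of an inactive vertex receive parameter $0$ and sign $0$. Vertices outside $B$ receive parameter $0$.

Let $i\in S_t$ be active, with $t\le\ell-3$. If $t<\ell_1$, choose a profile $\nu_i$ with
\[
\E_{\nu_i}\big[|K_{\nu_i}(x_i,\theta_i^*)|V_-(X',\vartheta')\big]\ge\Lambda'V_-(x_i,\theta_i^*)-\tau .
\]
By equicontinuity, it can be selected measurably from a fixed finite list. If $t\ge\ell_1$, let $\nu_i=\nu_0$, the profile with $\vartheta'=0$. For each child $j$, independently draw $\theta_j^*$ from the conditional law of $\vartheta'$ under $\nu_i$ given $(X,X')=(X_{ij},X_{ji})$. Let $k_{ij}$ be the value of $K_{\nu_i}(x_i,\theta_i^*)$ at the triple $(X_{ij},X_{ji},\theta_j^*)$, and set
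\[
s_j=s_i\,\sgn(k_{ij})\,\mathbb I_{\{|k_{ij}|\ge\tau\}} .
\]
Given the graph and the earlier layers, these triples are i.i.d.\ with law $\nu_i$. By Hoeffding's inequality, with probability tending to one, for all such $i$ and all $U\in\{1,V_0,V_-\}$,
\begin{align}
\begin{split}
\frac1D\sum_{j\text{ child of }i}w_{ij}z_{ij}z_{ij}^\top&=H_{\nu_i}(\theta_i^*)+o(1),\\
\frac1D\sum_{j\text{ child of }i}|k_{ij}|U(x_j,\theta_j^*)&=\E_{\nu_i}\big[|K_{\nu_i}(x_i,\theta_i^*)|U(X',\vartheta')\big]+o(1).
\end{split}\label{lln}
\end{align}

It remains to treat the last two layers. Let $w_0=\sigma'(0)$, $w_1=\sigma'(R)<w_0$, and
\[
\beta(x,y)=k(x,x)+k(y,y)-\E[k(y,X)k(X,X)]-(d+1)w_1/w_0 .
\]
Since $\E k(X,X)=d+1$ and $\E k(X',x)=1$,
\begin{align}
\E\beta(X,X')=(d+1)(1-w_1/w_0)>0.\label{beta}
\end{align}
Let $o\in S_{\ell-2}$ be active. Its children $i$ receive $\theta_i^*=0$. Each child $j$ of such an $i$ receives
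\[
\theta_j^*=-Rs_je_0,\qquad s_j=s_o\,\sgn\big\{k(x_o,X_{oi})\,k(x_i,X_{ij})\,\beta(X_{ij},X_{ji})\big\},
\]
with $\sgn(0)=1$. We call these children and grandchildren \emph{sources}. The parameter vanishes outside $S_0\cup\dots\cup S_{\ell_1}$, except at the sources in $S_\ell$.

With probability tending to one, the design is regular, satisfies \eqref{forward}, and admits an outcome of the draws for which \eqref{lln} holds. Fix such a design and the resulting $\bt^*$. From here on only the comparison outcomes are random, and we work on the event \eqref{xi}.

\subsubsection*{\underline{Step III}: Reduction to the forest}

Let $\omega$ be $\eta_2$-admissible. By \eqref{q} and $\sigma''(0)=0$, we have $|q_{ij}|\lesssim\delta_n^2$ on all edges, and $|q_{ij}|\lesssim\delta_n^3$ when $\theta_i^*=\theta_j^*=0$. At most $2n/D^2$ edges meet $B$, so $\|q\|_2\lesssim\sqrt{nD}\,\delta_n^3$. The remainder in Lemma~\ref{lem:steps} is therefore $O(\Lambda_+^{t_*}\delta_n^3)$.

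Let $\widetilde\bP$ retain only the blocks $P_{ij}$ for which $j$ is a forward neighbor of $i$. By \eqref{forward}, $\bP-\widetilde\bP$ has norm $O(\delta_n^2)$ on $\ell_\infty$. Telescoping and Lemma~\ref{lem:growth} give $\|(\bP^t-\widetilde\bP^t)\br\|_\infty\lesssim t\Lambda_+^t\delta_n^4$.

Split $\br=\br^{\rm top}+\br^{\rm src}+\br^{\rm rest}$ by restricting to $S_0\cup\dots\cup S_{\ell_1}$, to the sources, and to the remaining vertices. A remaining vertex has parameter zero, and so do all of its forward neighbors. Hence $\|\br^{\rm rest}\|_\infty\lesssim\delta_n^3$. The vector $(\widetilde\bP^\top)^t\bg$ is supported on $S_t$ for $t\le\ell$ and on $B^c$ for $t>\ell$. So $\br^{\rm top}$ contributes only for $t\le\ell_1$, and its total contribution is $O(\Lambda_+^{\ell_1}\delta_n^2)$. We conclude that
\begin{align}
\bg^\top\bz=\frac1{n_0}\sum_{i\in S_0}m_i+O\big(\Lambda_+^{\ell_1}\delta_n^2+t_*^2\Lambda_+^{t_*}\delta_n^3\big),\label{reduce}
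\end{align}
where $m_i=z(x_i)^\top\big(\sum_{0\le t\le\ell}\widetilde\bP^t\br^{\rm src}\big)_i$ for $i\in B$. Since $z_{ji}=z(x_j)$ when $j$ is a child of $i$, these scalars satisfy
\begin{align}
m_i=z(x_i)^\top r_i^{\rm src}+\sum_{j\text{ child of }i}K_{ij}m_j,\qquad K_{ij}=\omega_{ij}z(x_i)^\top(H_i^\omega)^{-1}z_{ij}.\label{rec}
\end{align}
In particular, $m_i=0$ for inactive $i$ in the layers up to $\ell-2$.

\subsubsection*{\underline{Step IV}: The bias created by the sources}

We show that with $\PP_{\bt^*}$-probability at least $1-n^{-2}$, for all $\eta_2$-admissible $\omega$,
\begin{align}
s_om_o\ge c/D\qquad\text{for every active }o\in S_{\ell-2}.\label{base}
\end{align}
In this step $i$ ranges over the children of $o$, $j$ over the children of $i$, and $h$ over the neighbors of $j$ outside $B$. Write $H_i=H_i^w$. By (D4) and \eqref{forward},
\begin{align}
H_o,\ H_h=D\{w_0\Sigma+o(1)\},\qquad H_i,\ H_j=D\{w_1\Sigma+o(1)\}.\label{blocks}
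\end{align}
Therefore $DK_{oi}=k(x_o,X_{oi})+O(\eta')$ and $DK_{ij}=k(x_i,X_{ij})+O(\eta')$. Using $q_{ij}=-q_{ji}$, we also obtain
\begin{align*}
z(x_i)^\top r_i&=\frac1{w_1D}\sum_j\{k(x_i,X_{ij})+O(\eta')\}q_{ji}+O(\delta_n^4),\\
z(x_j)^\top r_j&=-\frac1{w_1D}\sum_h\{k(x_j,X_{jh})+O(\eta')\}q_{jh}+O(\delta_n^4).
\end{align*}
We have $\Delta^*_{ji}=\Delta^*_{jh}=-Rs_j$, and $\sigma''$ is odd. With $c_R=\sigma''(-R)/2>0$, \eqref{q} gives $q_{ji}=c_Rs_j\Delta_{ji}(\bx)^2+O(\delta_n^3)$, and likewise for $q_{jh}$. Substituting into \eqref{rec},
\begin{align}
m_o=\frac{c_R}{w_1}Q_o+O(\eta')Q_o'+o(1/D),\label{mo}
\end{align}
where
\begin{align*}
Q_o&=\frac1{D^2}\sum_{i,j}k(x_o,X_{oi})k(x_i,X_{ij})s_j\Big\{\Delta_{ji}(\bx)^2-\frac1D\sum_hk(x_j,X_{jh})\Delta_{jh}(\bx)^2\Big\},\\
Q_o'&=\frac1{D^2}\sum_{i,j}\Big\{\Delta_{ji}(\bx)^2+\frac1D\sum_h\Delta_{jh}(\bx)^2\Big\}.
\end{align*}
Neither $Q_o$ nor $Q'_o$ depends on $\omega$.

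\emph{Concentration.} Both have the form $\sum_ef_e\Delta_e(\bx)^2$, with $O(D^2)$ coefficients of size $O(D^{-2})$ and $O(D^3)$ coefficients of size $O(D^{-3})$. Thus $\|f\|_2\lesssim1/D$. Orient the edges, and let $\epsilon_e=Y_e-p_e$ and $M_{ee'}=\ba_e^\top\bH^+\ba_{e'}$, so that $\Delta_e(\bx)=(\bm M\bm\epsilon)_e$. We have $\|\bm M\|\le1/\min_ew_e\lesssim1$. By \eqref{rows}, the rows of $\bm M$ have Euclidean norm $O(D^{-1/2})$. Hence $\|\bm M\,\mathrm{diag}(f)\,\bm M\|_F\lesssim D^{-3/2}$. By Hanson--Wright, with probability at least $1-2n^{-4}$, all $Q_o$ and $Q_o'$ are within $O(D^{-3/2}\log n)=o(1/D)$ of their means.

\emph{Means.} Let $\{l,l'\}$ be any edge and $\ba=\ba_{ll'}$. The score has covariance $\bH$, so $\E\Delta_{ll'}(\bx)^2=\ba^\top\bH^+\ba$. Let $\by$ have blocks $y_l=H_l^{-1}z_{ll'}$ and $y_{l'}=-H_{l'}^{-1}z_{l'l}$, and vanish elsewhere. Then $\ba-\bH\by$ comes only from the off-diagonal blocks of $\bH$. It has $O(D)$ nonzero blocks, each of size $O(1/D)$. Since $\ba$ is centered,
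\[
\ba^\top\bH^+\ba=\ba^\top\by+\ba^\top\bH^+(\ba-\bH\by)=z_{ll'}^\top H_l^{-1}z_{ll'}+z_{l'l}^\top H_{l'}^{-1}z_{l'l}+O(D^{-3/2}).
\]
Combining this with \eqref{blocks},
\begin{align*}
w_1D\,\E\Delta_{ji}(\bx)^2&=k(X_{ij},X_{ij})+k(x_j,x_j)+o(1),\\
w_1D\,\E\Delta_{jh}(\bx)^2&=k(X_{jh},X_{jh})+(w_1/w_0)k(X_{hj},X_{hj})+o(1).
\end{align*}
Thus $\E Q_o'\lesssim1/D$. Averaging over $h$ by (D4), the braces in $Q_o$ have mean $\{\beta(X_{ij},X_{ji})+o(1)\}/(w_1D)$. By the choice of $s_j$,
\[
w_1D\,s_o\E Q_o=\frac1{D^2}\sum_{i,j}|k(x_o,X_{oi})|\,|k(X_{io},X_{ij})|\,|\beta(X_{ij},X_{ji})|+o(1).
\]
Apply (D4) first at each $i$ and then at $o$. The right-hand side becomes
\[
V_0(x_o)\,\E\big[V_0(X)|\beta(X,X')|\big]+o(1)\ge\E\beta(X,X')+o(1).
\]
Together with \eqref{beta} and \eqref{mo}, this proves \eqref{base} when $\eta_2$ is small.

\subsubsection*{\underline{Step V}: Amplification}

Let $i\in S_t$ be active, with $t\le\ell-3$. By \eqref{forward} and \eqref{lln}, $DK_{ij}=k_{ij}+O(\eta')$. Choose $\eta_2$ so that this error is at most $\tau$ for large $n$. Active children then satisfy $s_is_jDK_{ij}\ge|k_{ij}|-\tau\ge0$. Inactive children have $m_j=0$ and $|k_{ij}|-\tau<0$.

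Suppose that all active children satisfy $s_jm_j\ge\lambda U(x_j,\theta_j^*)$, for some $\lambda>0$ and $U\in\{1,V_0,V_-\}$. By \eqref{rec} and \eqref{lln},
\begin{align}
s_im_i\ge\frac\lambda D\sum_{j\text{ child of }i}(|k_{ij}|-\tau)U(x_j,\theta_j^*)\ge\lambda\Big\{\E_{\nu_i}\big[|K_{\nu_i}(x_i,\theta_i^*)|U(X',\vartheta')\big]-C\tau\Big\}.\label{up}
\end{align}
For small $\tau$, we bound the braces from below in three cases.
\begin{itemize}
\item If $t>\ell_1$, take $U=V_0$. Here $\theta_i^*=0$ and $\nu_i=\nu_0$, so the expectation is $\Lambda_0V_0(x_i)$. The braces are at least $\Lambda_1V_0(x_i)$.
\item If $t=\ell_1$, take $U=1$. By \eqref{mean1}, the braces are at least $1/2\gtrsim V_-(x_i,\theta_i^*)$.
\item If $t<\ell_1$, take $U=V_-$. By the choice of $\nu_i$, the braces are at least $\Lambda_-V_-(x_i,\theta_i^*)$.
\end{itemize}
Start from \eqref{base}, recall that $1\le V_0\le C$, and apply \eqref{up} layer by layer. Every root satisfies
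\[
m_i\gtrsim D^{-1}\Lambda_-^{\ell_1}\Lambda_1^{\ell-\ell_1}=D^{-1+b_2+o(1)} .
\]
The two error terms in \eqref{reduce} are at most
\[
D^{-1+\kappa+b_1(1+\kappa)(1-\gamma)+o(1)}\qquad\text{and}\qquad D^{-1+(3\kappa-1)/2+b_1(1+\kappa)+o(1)} .
\]
By \eqref{exps}, both are of smaller order than $m_i$. Hence $\bg^\top\bz\ge D^{b'-1}$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Take $b,b_1$ as in Proposition~\ref{prop:amp}, and work on the event that it provides. Increase $C_0$ so that $\delta_n\le D^{b-1}$. Let $\widehat\bt$ be any solution of \eqref{score}. For a small constant $\eta$, put
\[
\eta_n=\min\{\eta,D^{b-1}\},\qquad J=\{i:|\widehat\theta_i-\theta_i^*|>\eta_n\}.
\]
We claim that $|J|>n_0/D^2$.

Suppose not. Define $\zeta_i=\widehat\theta_i-\theta_i^*-\xi_i$ for $i\notin J$, and $\zeta_i=0$ for $i\in J$. Then $\|\bz\|_\infty\lesssim\eta_n+\delta_n$. On edges disjoint from $J$, let $\omega_{ij}=\omega_{ij}(\bz)$ and $q_{ij}'=0$. On the other edges, let $\omega_{ij}=w_{ij}$ and
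\[
q_{ij}'=\sigma(\Delta_{ij}(\widehat\bt))-\sigma(\Delta_{ij}(\bt^*+\bx))-w_{ij}\Delta_{ij}(\bz)=O(1).
\]
By \eqref{adm}, $\omega$ is $\eta_2$-admissible if $\eta$ is small. Equation \eqref{score} says exactly that $\bz$ solves \eqref{system} with $q+q'$ in place of $q$.

By linearity, the centered part of $\bz$ equals $\bz^0+\bz'$, where $\bz^0$ and $\bz'$ are the centered solutions for $q$ and $q'$. At most $2D|J|$ edges meet $J$, so \eqref{l2} gives $\|\bz'\|_2\lesssim\sqrt{|J|}$. Therefore $|\bg^\top\bz'|\lesssim\sqrt{|J|/n_0}\le1/D$. Centering at most doubles the $\ell_\infty$ norm, so
\[
\bg^\top\bz^0\lesssim\eta_n+\delta_n+1/D\lesssim D^{b-1}.
\]
This contradicts Proposition~\ref{prop:amp} and proves the claim.

For part (iii), take $b=1$ and $b_1\in(1,1+\varepsilon)$ with $b_1\alpha<\log\Lambda$. The stated count follows from \eqref{n0}.

For part (ii), we may decrease $\varepsilon$ so that $b=(\log\Lambda)/\alpha-\varepsilon$ lies in $(1/2,1)$. Take $b_1\in(b,(\log\Lambda)/\alpha)$. Since $\alpha>0$, the condition $D\ge(\log n)^{C_0}$ holds for large $n$, and $\eta_n=D^{b-1}$.

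In both parts, $J$ is nonempty for every solution of \eqref{score}, hence for every shift of a given solution. This gives $\err(\widehat\bt)\ge\eta_n$. \qed

\end{document}
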